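\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}

\title{\textbf{A short proof of the uniform convergence of the empirical distribution of p-values under a Gaussian graphical model}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The edge density of a Gaussian graphical model can be estimated from the empirical distribution function of the p-values of Liu's edge-wise tests. Das and Dickhaus showed that this function approaches its expectation pointwise when the average absolute entry of the precision matrix tends to zero, and uniformly under a stronger condition. We give one short proof of both statements. For almost every choice of two pairs of variables, the two test statistics are asymptotically independent normal variables up to deterministic shifts. The central limit theorem and the usual Glivenko--Cantelli grid then suffice. No Berry--Esseen theorem, maximal-correlation inequality or anti-concentration bound is used, and the required expansion of the test statistics is proved in full. The argument also gives uniform convergence under the weaker of the two conditions. It needs only $\log k=o(n)$ instead of $\log k=o(\sqrt n)$, where $k$ is the dimension and $n$ the sample size.
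\end{abstract}

\section{Introduction}

A Gaussian graphical model (GGM) describes which components of a $k$-variate normal vector remain dependent once all other components are given. Its edges are the nonzero off-diagonal entries of the precision matrix $\Omega=(\omega_{ij})$. \citet{liu2013} constructed a statistic $T_{ij}$ for each of the $N=k(k-1)/2$ hypotheses $\omega_{ij}=0$. \citet{dd2026} apply the estimator of \citet{ss1982} to the resulting p-values in order to estimate the proportion of edges. Their main result, Theorem~3.1 of that paper, says that the empirical cumulative distribution function (ECDF) of these dependent p-values is asymptotically equal to their average distribution function.

The only earlier proof of this theorem that we know is the original one. It starts from Liu's expansion of $T_{ij}$, taken uniformly over all pairs. The covariances between indicators of the leading terms are bounded by the bivariate Berry--Esseen theorem and the Gaussian maximal-correlation inequality. An anti-concentration bound is then used twice to return to the actual statistics: once for pointwise convergence, with small and large signals treated separately, and once for uniform convergence, under an additional condition. A further lemma passes from statistics to p-values.

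In this article, we observe that the theorem depends only on two \emph{typical} test statistics. Two pairs of indices determine six entries of $\Omega$, and for all but a vanishing fraction of choices these six entries are small. For such a choice, the central limit theorem and Slutsky's lemma show that the two statistics, suitably shifted, converge to independent standard normal variables. This convergence is automatically uniform over rectangles, so the shifts do not matter, however large they are. The variance of the ECDF therefore tends to zero uniformly in its argument, and the theorem follows.

The ingredients are classical. The second-moment approach and the use of Isserlis's formula are shared with \citet{dd2026}. The algebra behind our expansion of $T_{ij}$ is that of \citet[Section~6.1]{liu2013}; we derive the case we need, which is a single pair with $\omega_{ij}\to0$. The principle that an empirical measure concentrates when two randomly chosen coordinates are asymptotically independent is familiar from propagation of chaos; see \citet{sznitman1991}. For statistics that are exactly jointly normal, the ECDF under general correlation was studied by \citet{as2015}, \citet{dr2016} and \citet{hou2019}. None of the results of these papers is used in the proof of our theorem.

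Section~2 specifies the statistics and the assumptions. Section~3 states the results, Section~4 explains where the simplification comes from, and the appendix contains the proofs.

\section{Description of the problem}

Let $\mathbf X_1,\dots,\mathbf X_n$ be independent $N(\mathbf 0,\Sigma)$ vectors in $\mathbb R^k$, where $\Sigma=(\sigma_{ij})$ and $\Omega=\Sigma^{-1}$. As in \citet{dd2026}, the mean is taken to be zero without loss of generality. Write
\[
S=\frac1n\sum_{l=1}^n(\mathbf X_l-\bar{\mathbf X})(\mathbf X_l-\bar{\mathbf X})',
\qquad
\theta_{ij}=\frac{\omega_{ij}}{\sqrt{\omega_{ii}\omega_{jj}}}.
\]
We denote the $j$-th coordinate of a vector $v$ by $v(j)$, its $\ell_q$-norm by $|v|_q$, and the $i$-th unit vector by $e_i$. For a matrix, $|\cdot|_\infty$ is the largest absolute entry. All limits are taken along an arbitrary sequence of models with $\min\{n,k\}\to\infty$. The tests of \citet{liu2013} can be written as follows.

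\begin{enumerate}[label=(\Roman*)]
\item Put $v_i=\Omega e_i/\omega_{ii}$. Then $v_i(i)=1$, and the other coordinates of $v_i$ form the vector $-\beta_i$, where $\beta_i$ contains the coefficients in the regression of the $i$-th variable on the others. The regression errors $\varepsilon_{li}=v_i'\mathbf X_l$ satisfy $\Cov(\varepsilon_{li},\varepsilon_{lj})=\omega_{ij}/(\omega_{ii}\omega_{jj})$.

\item Let $\hat\beta_i$ be an estimator of $\beta_i$, such as the Lasso or the scaled Lasso. Let $\hat v_i$ have $i$-th coordinate $1$ and remaining coordinates $-\hat\beta_i$. The estimation error $d_i=\hat v_i-v_i$ has $d_i(i)=0$, and the sample covariances of the residuals are $\hat r_{ij}=\hat v_i'S\hat v_j$.

\item For $i<j$, define
\begin{equation}\label{TS}
T_{1,ij}=\hat r_{ij}-\hat r_{ii}\,\hat v_j(i)-\hat r_{jj}\,\hat v_i(j),
\qquad
T_{ij}=\sqrt{\frac{n}{\hat r_{ii}\hat r_{jj}}}\;T_{1,ij}.
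\end{equation}
The p-value is $p_{ij}=G(|T_{ij}|)$, where $G(t)=2\{1-\Phi(t)\}$.
\end{enumerate}

The two standing assumptions are those of \citet{dd2026}. The first is that, for a constant $c_0$,
\begin{equation}\label{C1}
\max_i\sigma_{ii}\le c_0,\qquad \max_i\omega_{ii}\le c_0,\qquad \log k=o(n).
\tag{C1}
\end{equation}
Since $\sigma_{ii}\omega_{ii}\ge1$, this gives $c_0^{-1}\le\omega_{ii}\le c_0$. The second is that the $\hat\beta_i$ satisfy the hypotheses of Proposition~3.1 of \citet{liu2013}, namely conditions (3), (4) and (8) there. In our notation, these read
\begin{equation}\label{R}
\begin{gathered}
\max_i|d_i|_1=o_P\bigl((\log k)^{-1/2}\bigr),\\
\min\Bigl\{\lambda_{\max}(\Sigma)\max_i|d_i|_2^2,\ \max_i d_i'Sd_i\Bigr\}=o_P(n^{-1/2}).
\end{gathered}
\tag{R}
\end{equation}
The functions to be compared are
\[
\widehat F_N(x)=\frac1N\sum_{i<j}I_{\{p_{ij}\le x\}},
\qquad
\bar F_N(x)=\frac1N\sum_{i<j}\Pr(p_{ij}\le x).
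\]
Their relevance is that the Schweder--Spj{\o}tvoll estimator of the proportion $\pi_0$ of pairs with $\omega_{ij}=0$ equals $\hat\pi_0(\lambda)=\{1-\widehat F_N(\lambda)\}/(1-\lambda)$, for $0\le\lambda<1$.

\section{Theoretical results}

We begin with the convergence theorem, and then compare it with the original statement.

\begin{theorem}\label{th1}
Assume \eqref{C1}, \eqref{R} and
\begin{equation}\label{W}
\sum_{i<j}|\omega_{ij}|=o(k^2).
\tag{W}
\end{equation}
Then $\|\widehat F_N-\bar F_N\|_\infty=\sup_{x\in\mathbb R}|\widehat F_N(x)-\bar F_N(x)|\to0$ in probability.
\end{theorem}

Theorem~3.1 of \citet{dd2026} assumes \eqref{C1}, \eqref{R} and $\log k=o(\sqrt n)$. It asserts convergence at each $x\in[0,1]$ under \eqref{W}, and uniform convergence under
\begin{equation}\label{C2}
\frac1N\sum_{i<j}\min\bigl\{1,\sqrt{\log k}\,|\theta_{ij}|\bigr\}\to0.
\tag{C2}
\end{equation}
For $k\ge3$ we have $|\omega_{ij}|\le c_0|\theta_{ij}|\le c_0\min\{1,\sqrt{\log k}\,|\theta_{ij}|\}$, so \eqref{C2} implies \eqref{W}. Hence Theorem~\ref{th1} contains both assertions. The next example shows that \eqref{W} is strictly weaker than \eqref{C2}.

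\medskip\noindent
\textbf{Example (Dense precision matrix):} For $k\ge3$, let $\rho=(\log k)^{-1/2}$ and $\Omega=(1-\rho)I_k+\rho\mathbf 1\mathbf 1'$. Then $\omega_{ii}=1$ and $\sigma_{ii}\le(1-\rho)^{-1}$, so \eqref{C1} holds whenever $\log k=o(n)$. The sum in \eqref{W} is $\rho N=o(k^2)$, whereas the average in \eqref{C2} equals $1$.

\medskip
The consequences drawn in Corollary~3.2.1 of \citet{dd2026} also hold without \eqref{C2}.

\begin{corollary}\label{cor1}
Under the assumptions of Theorem~\ref{th1}, for each fixed $\lambda\in[0,1)$,
\[
\hat\pi_0(\lambda)=\pi_0+\frac{1}{N(1-\lambda)}\sum_{i<j:\ \omega_{ij}\ne0}\Pr(p_{ij}>\lambda)+o_P(1).
\]
Furthermore, $\sup_{x\in[0,1]}|\bar F_N(x)-F_N^\circ(x)|\to0$ for certain concave functions $F_N^\circ$ on $[0,1]$.
\end{corollary}

\section{Concluding Remarks}

The statistic $T_{ij}$ contains the signal $-\sqrt n\,\theta_{ij}$, multiplied by a random factor close to one. When this factor is controlled for all pairs at once, its error is $O_P(\sqrt{\log k/n})$. The resulting error in $T_{ij}$ is of order $\sqrt{\log k}\,|\theta_{ij}|$, which is the quantity in \eqref{C2}. For a single pair, the factor has error $O_P(n^{-1/2})$, and $\theta_{ij}\to0$ is enough.

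A variance involves only two pairs at a time, and a vanishing fraction of its terms can be discarded because indicators are bounded. This is why we can work directly with the p-values, without comparing their ECDF with that of an auxiliary array. It is also why no rate in the central limit theorem is required.

\section{Appendix}

The proof of Theorem~\ref{th1} uses two lemmas. Besides the central limit theorem and Slutsky's lemma, we rely on the following textbook facts.

\begin{enumerate}[label=(\alph*)]
\item\label{bern} Let $\hat c$ be the sample covariance, with divisor $n$, of $n$ independent copies of a centred normal pair $(A,B)$ with variances at most $c_0$. Then
\[
\Pr\{|\hat c-\Cov(A,B)|>t\}\le 6e^{-cnt^2},\qquad 0<t\le1,
\]
where $c>0$ depends only on $c_0$. This is Bernstein's inequality for the sub-exponential products $AB$ \citep[Lemma~2.7.7 and Corollary~2.8.3]{vershynin2018}, together with the normal tail bound for the two sample means.

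\item\label{polya} If random vectors converge in distribution to a limit with a continuous distribution function, then their distribution functions converge uniformly (P\'olya's theorem; \citealp[Lemma~2.11]{vdv1998}). By taking differences and one-sided limits, the probabilities of all products of intervals converge uniformly as well.
\end{enumerate}

Put $Y_{li}=\sqrt{\omega_{ii}}\,\varepsilon_{li}$. The vectors $(Y_{l1},\dots,Y_{lk})$, $1\le l\le n$, are independent and centred normal with covariance matrix $(\theta_{ij})$. For all $i,j$, define
\[
Z_{ij}=\frac1{\sqrt n}\sum_{l=1}^n(Y_{li}Y_{lj}-\theta_{ij}).
\]
The formula of \citet{isserlis1918} for normal fourth moments gives
\begin{equation}\label{cov}
\Cov(Z_{ij},Z_{i'j'})=\theta_{ii'}\theta_{jj'}+\theta_{ij'}\theta_{ji'},
\qquad\text{in particular}\quad \Var(Z_{ij})=1+\theta_{ij}^2\le2.
\end{equation}

\begin{lemma}\label{l_exp}
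Assume \eqref{C1} and \eqref{R}. Let $i<j$ be nonrandom indices, which may depend on $(n,k)$, such that $\omega_{ij}\to0$. Then
\[
T_{ij}+\sqrt n\,\theta_{ij}=Z_{ij}+o_P(1).
\]
\end{lemma}

\noindent\textbf{Proof:}
The entries of $S$ and of the vectors $Sv_a$, $1\le a\le k$, are $2k^2$ sample covariances of normal variables with variances at most $c_0$. Since $\log k=o(n)$, fact \ref{bern} and a union bound yield
\[
M:=|S-\Sigma|_\infty+\max_a|(S-\Sigma)v_a|_\infty=O_P\bigl(\sqrt{\log k/n}\bigr).
\]
We have $d_a'Sd_a\le\lambda_{\max}(\Sigma)|d_a|_2^2+M|d_a|_1^2$. Hence $\max_a d_a'Sd_a=o_P(n^{-1/2})$, whichever term attains the minimum in \eqref{R}. By the Cauchy--Schwarz inequality, $d_a'Sd_b=o_P(n^{-1/2})$. Also, $\Sigma v_a=e_a/\omega_{aa}$, so
\[
\Bigl|d_b'Sv_a-\frac{d_b(a)}{\omega_{aa}}\Bigr|\le M|d_b|_1=o_P(n^{-1/2}).
\]
Expanding $\hat r_{ab}=(v_a+d_a)'S(v_b+d_b)$, we obtain, for $a,b\in\{i,j\}$,
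\begin{equation}\label{rab}
\hat r_{ab}=v_a'Sv_b+\frac{d_b(a)}{\omega_{aa}}+\frac{d_a(b)}{\omega_{bb}}+o_P(n^{-1/2}).
\end{equation}
The first term is the sample covariance of the true errors. Thus
\begin{equation}\label{sab}
\sqrt{\omega_{aa}\omega_{bb}}\;v_a'Sv_b
=\frac1n\sum_{l=1}^nY_{la}Y_{lb}-\bar Y_a\bar Y_b
=\theta_{ab}+\frac{Z_{ab}}{\sqrt n}+O_P(n^{-1}).
\end{equation}
Taking $a=b$ and using $d_a(a)=0$ and $Z_{aa}=O_P(1)$, we get
\begin{equation}\label{raa}
\hat r_{aa}=\omega_{aa}^{-1}+O_P(n^{-1/2}),\qquad a\in\{i,j\}.
\end{equation}

Since $\omega_{ij}\to0$, both $\hat v_j(i)=\omega_{ij}/\omega_{jj}+d_j(i)$ and $\hat v_i(j)=\omega_{ij}/\omega_{ii}+d_i(j)$ are $o_P(1)$. By \eqref{raa}, replacing $\hat r_{ii},\hat r_{jj}$ by $\omega_{ii}^{-1},\omega_{jj}^{-1}$ in the definition of $T_{1,ij}$ therefore changes it by $o_P(n^{-1/2})$. The terms in $d_j(i)$ and $d_i(j)$ then cancel against those in \eqref{rab}, which leaves
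\[
T_{1,ij}=v_i'Sv_j-\frac{2\omega_{ij}}{\omega_{ii}\omega_{jj}}+o_P(n^{-1/2}).
\]
By \eqref{sab}, this means that
\[
\sqrt{n\,\omega_{ii}\omega_{jj}}\;T_{1,ij}=Z_{ij}-\sqrt n\,\theta_{ij}+o_P(1).
\]
This quantity is $o_P(\sqrt n)$, because $\theta_{ij}\to0$. By \eqref{TS} and \eqref{raa}, $T_{ij}$ equals it times a factor $1+O_P(n^{-1/2})$, so the two differ by $o_P(1)$.
\hfill$\square$

\medskip
The second lemma is the grid step in the usual proof of the Glivenko--Cantelli theorem. It needs neither independence nor continuity.

\begin{lemma}\label{l_grid}
Let $V=\sup_x\Var\{\widehat F_N(x)\}$. For every integer $m\ge2$,
\[
E\|\widehat F_N-\bar F_N\|_\infty\le\frac1m+2m\sqrt V.
\]
\end{lemma}

\noindent\textbf{Proof:}
Write $D=\widehat F_N-\bar F_N$. Put $x_0=-\infty$, $x_m=\infty$, and $x_r=\inf\{x:\bar F_N(x)\ge r/m\}$ for $0<r<m$. Then $\bar F_N(x_r-)-\bar F_N(x_{r-1})\le1/m$. For $x_{r-1}\le x<x_r$, monotonicity gives
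\[
D(x_{r-1})-\frac1m\le D(x)\le D(x_r-)+\frac1m.
\]
As $D$ vanishes at $\pm\infty$, it follows that $\|D\|_\infty\le m^{-1}+\sum_{0<r<m}\{|D(x_r)|+|D(x_r-)|\}$. Finally, $E|D(x)|\le\sqrt V$ for all $x$, and the same holds for $D(x-)$ by bounded convergence.
\hfill$\square$

\medskip\noindent
\textbf{Proof of Theorem \ref{th1}:}
Define $\eta>0$ by $\eta^2=k^{-2}\sum_{a,b=1}^k|\omega_{ab}|$, with the diagonal included. By \eqref{C1} and \eqref{W}, $\eta\to0$. At most $\eta k^2$ entries of $\Omega$ exceed $\eta$ in absolute value. Call a quadruple $(i,j,i',j')$ with $i<j$ and $i'<j'$ \emph{good} if
\[
\max\bigl\{|\omega_{ij}|,\ |\omega_{i'j'}|,\ |\omega_{ii'}|,\ |\omega_{ij'}|,\ |\omega_{ji'}|,\ |\omega_{jj'}|\bigr\}\le\eta.
\]
Of the $N^2$ quadruples, at most $6\eta k^4=o(N^2)$ are not good. Let $\gamma$ be the maximum, over good quadruples, of
\[
\sup_x\bigl|\Cov\bigl(I_{\{p_{ij}>x\}},I_{\{p_{i'j'}>x\}}\bigr)\bigr|.
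\]
Bounding the remaining covariances by one, we have
\begin{equation}\label{var}
V=\sup_x\Var\{1-\widehat F_N(x)\}\le\gamma+\frac{6\eta k^4}{N^2}=\gamma+o(1).
\end{equation}

To see that $\gamma\to0$, choose in each model a good quadruple attaining the maximum. This choice is nonrandom, and its six entries of $\Omega$ tend to zero. By \eqref{cov}, the covariance matrix of $(Z_{ij},Z_{i'j'})$ tends to $I_2$. This vector is a normalized sum of $n$ i.i.d.\ centred vectors with uniformly bounded fourth moments. Lyapunov's central limit theorem, Lemma~\ref{l_exp} and Slutsky's lemma give
\[
(A,B):=\bigl(T_{ij}+\sqrt n\,\theta_{ij},\ T_{i'j'}+\sqrt n\,\theta_{i'j'}\bigr)\xrightarrow{d}N(\mathbf 0,I_2).
\]
The limit has independent coordinates, so fact \ref{polya} implies
\[
\sup_{J,J'}\bigl|\Pr(A\in J,\,B\in J')-\Pr(A\in J)\Pr(B\in J')\bigr|\to0,
\]
where the supremum is over all intervals $J,J'$. For $0<x<1$, the event $\{p_{ij}>x\}$ says that $A$ lies in the open interval with centre $\sqrt n\,\theta_{ij}$ and radius $G^{-1}(x)$, and similarly for $p_{i'j'}$ and $B$. For other $x$, the indicators are constant. Hence $\gamma\to0$.

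By \eqref{var}, $V\to0$. Lemma~\ref{l_grid} now gives $\limsup E\|\widehat F_N-\bar F_N\|_\infty\le1/m$ for every $m\ge2$, and the theorem follows from Markov's inequality.
\hfill$\square$

\medskip\noindent
\textbf{Proof of Corollary \ref{cor1}:}
Let $Q_a(x)=\Pr\{G(|Z-a|)\le x\}$ with $Z\sim N(0,1)$, and put
\[
\Delta_{ij}=\sup_{x\in[0,1]}\bigl|\Pr(p_{ij}\le x)-Q_{\sqrt n\theta_{ij}}(x)\bigr|.
\]
Among the pairs with $|\omega_{ij}|\le\eta$, choose one that maximizes $\Delta_{ij}$. For this pair, $T_{ij}+\sqrt n\,\theta_{ij}\xrightarrow{d}N(0,1)$ as above, so $\Delta_{ij}\to0$ by fact \ref{polya}. At most $\eta k^2$ pairs have $|\omega_{ij}|>\eta$, and therefore $N^{-1}\sum_{i<j}\Delta_{ij}\to0$.

Since $Q_0(x)=x$, the true null hypotheses contribute $\pi_0(1-\lambda)+o(1)$ to $1-\bar F_N(\lambda)$. Together with Theorem~\ref{th1}, this proves the first claim. For the second, take $F_N^\circ=N^{-1}\sum_{i<j}Q_{\sqrt n\theta_{ij}}$. Differentiating, as in \citet{dd2026}, we find with $z=G^{-1}(x)$ and $\phi=\Phi'$ that
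\[
Q_a'(x)=\frac{\phi(z-a)+\phi(z+a)}{2\phi(z)}=e^{-a^2/2}\cosh(az),\qquad 0<x<1.
\]
This is nonincreasing in $x$. Thus each $Q_a$ is concave, and so is $F_N^\circ$.
\hfill$\square$

\end{document}
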